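\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[textwidth=5.75in,textheight=9in,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Was}{\mathcal{W}_2}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}

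\title{WaterSign: Optimal Quantization with Sign Bits and a Linear Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much accuracy is lost if quantized weights must be usable without being decoded?
WaterKron comes within $0.255$ bits of the Shannon limit for Kronecker-factored Hessians, but its output is entropy coded.
We study \emph{sign schemes}, in which the quantized matrix is a linear function of a fixed number of stored signs, and determine their optimal high-rate distortion.
For large Gaussian weight matrices and any Hessian of bounded condition number, the best gap to the Shannon limit at $R$ bits per weight is $(1+o(1))\log_2(e)/(12R^3)$ bits.
The lower bound holds for all linear decoders and all encoders.
The upper bound is attained by a polynomial-time algorithm, \emph{WaterSign}, whose output can be applied to a vector almost entirely by signed additions.
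Thus the entropy coder and the $0.255$-bit gap can be removed together.
For plain squared error, we also prove a gap below $0.027$ bits at every rate $R\ge3$.
\end{abstract}

\section{Introduction}

In \emph{post-training quantization}, a weight matrix $W\in\R^{m\times n}$ is replaced by a matrix $V$ that can be stored in $R$ bits per entry.
The error is measured by a quadratic form, whose matrix $H$ is called the Hessian.
Since $V$ is read in every forward pass, it also matters how much work separates the stored bits from the product $Vx$.
Two lines of research address these two requirements.
\begin{enumerate}
\item \textbf{Near-optimal distortion through entropy coding.}
GPTQ \citep{frantar} with waterfilling scales and entropy coding is within $\frac12\log_2(2\pi e/12)\approx0.255$ bits of the Shannon limit at high rate \citep{op,lifar}.
The WaterKron algorithm of \citet{waterkron} extends this to Kronecker-factored Hessians.
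Its authors name the entropy decoder as the main obstacle to using it.

\item \textbf{Cheap inference through linear decoding.}
If $V$ is a linear function of the stored bits, that function can be moved to the activations, and the weights need never be reconstructed.
Fixed-width integers have this property.
LiftQuant \citep{liftquant} uses its general form, representing $d$ weights as $Fz$ with $z\in\{\pm1\}^k$ and a learned matrix $F$.
Its encoder searches $2^{k-d}$ candidates, and its measured gaps to the Shannon limit are between $0.2$ and $0.3$ bits.
\end{enumerate}

We determine how far the two requirements conflict.
For iid standard Gaussian weights and large $m,n$, the least distortion attainable with a linear decoder is
\begin{equation}\label{eq:main}
|H|^{1/mn}\,2^{-2R}\Big(1+\frac{1+o(1)}{6R^3}\Big)\qquad\text{as }R\to\infty .
\end{equation}
The Shannon limit is the same expression without the last factor.
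Our contributions are the following.
\begin{enumerate}
\item \textbf{The price of linear decoding.}
No linear decoder beats \eqref{eq:main}, in any dimension and with any encoder (Theorem~\ref{thm:lower}).
This covers fixed-width integers combined with arbitrary linear transforms.

\item \textbf{An efficient base quantizer that pays exactly this price.}
For every $R\ge3$ we construct a matrix $F$ and a polynomial-time encoder with squared error at most $(1+R^{-3})2^{-2R}$.
The gap is below $0.027$ bits at $R=3$ and below $0.012$ bits at $R=4$.
As $R\to\infty$, it matches the lower bound, including the constant (Theorem~\ref{thm:base}).

\item \textbf{WaterSign.}
Combining this quantizer with waterfilling and error propagation, we attain \eqref{eq:main} for every Hessian of bounded condition number (Theorem~\ref{thm:hessian}).
At a fixed rate, the running time for Kronecker-factored Hessians is cubic in $m+n$.
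\end{enumerate}

Efficient codes approaching the Shannon limit are known when nonlinear decoding is allowed, for example polar codes \citep{korada} and sparse regression codes \citep{sparc}.
The latter are linear only in a one-hot expansion of the stored bits.
\citet{hop} obtain near-optimal codebooks for all Hessians at once by random coding.
With linear reconstruction, the beta duals of \citet{chou} give a nearly optimal error \emph{exponent}; a vanishing gap also requires the optimal prefactor.
To our knowledge, neither a vanishing gap nor a matching lower bound was known for linear decoders.

Our construction borrows two ideas.
The first is spatial coupling \citep{kru,djm}.
It was used for binary signaling at high signal-to-noise ratio by \citet{truhachev}, and for lossy compression by \citet{aref}, who study their encoder by simulation and the cavity method.
The second is incremental message passing \citep{montanari}, which we drive by stochastic localization \citep{eldan}.

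Section~\ref{sec:setting} defines the alphabet, and Section~\ref{sec:lower} proves the lower bound.
Sections~\ref{sec:walk} and~\ref{sec:base} construct the base quantizer.
Section~\ref{sec:hessian} adds the Hessian.

\section{Setting and Background}\label{sec:setting}

\textit{Notation.}
We write $N=mn$ and assume that $W$ has iid $\cN(0,1)$ entries; other variances follow by scaling.
For a matrix, $|M|$ is the determinant and $\nrm M$ the operator norm.
For a random vector, $\nrm X_{L^2}^2=\E\nrm X^2$, and $\Was$ is the associated Wasserstein distance.
Entropy $\cH$, mutual information and $\KL$ are in nats, and $h_b$ is the binary entropy function.
The letter $\mathsf g$ denotes a standard Gaussian variable.
Constants $C,c>0$ are absolute unless stated otherwise.
Running times count real arithmetic operations.
Gaussian samples, elementary functions and quantiles of two-component Gaussian mixtures have unit cost, and codes and their design constants are precomputed.

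\subsection{Alphabet}

A \emph{sign scheme of rate $R$} has a possibly randomized encoder that maps $W$ to two objects:
\begin{itemize}
\item a vector of \emph{signs} $z\in\{\pm1\}^k$, where $k$ is fixed;
\item a short prefix-free \emph{header} $J$, which can hold scaling factors.
\end{itemize}
We require $k+\E\,\mathrm{length}(J)\le RN$ and $\E\,\mathrm{length}(J)\le NR^{-4}$.
The reconstruction and its distortion are
\[
\vecop(V)=F_Jz,\qquad D_H=\frac1N\,\E\big[\vecop(V-W)^TH\vecop(V-W)\big].
\]
Here $H\in\R^{N\times N}$ is positive definite.
The matrices $F_J\in\R^{N\times k}$ are arbitrary and may depend on $H$.
A centered fixed-width integer is a linear function of its bits, so integer formats are sign schemes, and they remain so after any rotation or rescaling.

\subsection{The Shannon Limit}

The Gaussian maximum entropy bound and the AM-GM inequality give
\begin{equation}\label{eq:shannon}
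I(W;V)\ge\frac N2\ln\frac{|H|^{1/N}}{D_H},
\end{equation}
so every code of rate $R$ has $D_H\ge|H|^{1/N}4^{-R}$.
At high rate, WaterKron achieves $\frac{2\pi e}{12}\Phi$ times this bound.
The mismatch factor $\Phi\ge1$ equals $1$ when $H$ is proportional to the Kronecker product used by the algorithm \citep{waterkron}.

\subsection{Standard Tools}

Besides Gaussian concentration and the Gaussian Poincar\'e inequality, we use the following facts.
\begin{enumerate}
\item[(T1)] $\Was^2(\mu,\cN(0,I))\le2\KL(\mu\Vert\cN(0,I))$ \citep{talagrand}.
\item[(T2)] If $Q$ has $r$ orthonormal rows and $z$ is a uniform sign vector, then $\ln\E e^{\lambda(\nrm{Qz}^2-r)}\le C\lambda^2r$ for $|\lambda|\le c$ \citep{rv}.
\item[(T3)] Let $X_{uv},Y_{uv}$ be continuous centered Gaussian processes on a product of compact sets.
Suppose $\E X_{uv}X_{u'v'}\ge\E Y_{uv}Y_{u'v'}$, with equality when $u=u'$.
Then $\E\min_u\max_vX_{uv}\ge\E\min_u\max_vY_{uv}$ \citep{gordon}.
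\item[(T4)] A function of any number of independent Haar matrices in $SO(L)$, $L\ge3$, that is $1$-Lipschitz in the joint Frobenius norm has variance at most $C/L$ \citep[Chapter~5]{meckes}.
\item[(T5)] Let $s$ be subgaussian, and let $v$ be its posterior variance given $\sqrt\gamma s+\mathsf g$.
Then $\frac{d}{d\gamma}I(s;\sqrt\gamma s+\mathsf g)=\frac12\E v$ and $\frac d{d\gamma}\E v=-\E v^2$ \citep{gwsv}.
\end{enumerate}

\section{The Price of Linear Decoding}\label{sec:lower}

A code close to the Shannon limit must have nearly uniform bits and a nearly Gaussian reconstruction.
These demands conflict for a linear decoder.
Each uniform sign has fourth cumulant $-2$, and no choice of $F$ makes these cumulants cancel.
The next proposition measures the entropy needed to correct them.

\begin{proposition}\label{prop:entropy}
Let $k\le RN$ and $F\in\R^{N\times k}$.
Let $z\in\{\pm1\}^k$ be a random vector with $\Was^2(Fz,\cN(0,I_N))\le NR^{-7/2}$.
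Then, as $R\to\infty$ and uniformly in everything else,
\[
\cK:=k\ln2-\cH(z)\ge(1-o(1))\frac{N}{12R^3}.
\]
\end{proposition}

\begin{proof}
Put $\rho=1/R$.
Note that $\cK$ is the divergence of $z$ from the uniform law.
We may assume $\cK\le N\rho^3$, and also $k\ge N$, by appending unused uniform signs.
Couple $z$ optimally with a standard Gaussian vector.

\textit{Step 1: orthonormal rows.}
Let $\eta=\rho^{5/4}$.
Suppose that $F$ has $r\ge16N\rho^3/\eta^2$ singular values above $1+\eta$, and let the rows of $Q$ be the corresponding right singular vectors.
Then $\nrm{Qz}_{L^2}\le(1+\eta/4)\sqrt r/(1+\eta)$, so $\E\nrm{Qz}^2\le(1-\eta)r$.
By (T2) and the variational formula for $\KL$, this forces $\cK\ge c\eta^2r$.
For singular values below $1-\eta$, the same argument applies with $\E\nrm{Qz}^2\ge(1+\eta)r$.
Hence only $O(N\rho^3/\eta^2)=o(N)$ singular values lie outside $[1-\eta,1+\eta]$.

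Discard those directions and divide the others by their singular values.
We obtain a matrix $Q$ with $N'=(1-o(1))N$ orthonormal rows, a standard Gaussian $X\in\R^{N'}$, and $X'=\Sigma X$ with $\Sigma$ diagonal, such that
\begin{equation}\label{eq:close}
\nrm{\Sigma-I}\le2\eta,\qquad\E\nrm{Qz-X'}^2\le2N\rho^{7/2}.
\end{equation}
Let $q_j$ be the columns of $Q$ and $\rho_j=\nrm{q_j}^2\le1$.
For the nonzero columns $q_i$, define
\[
u_i=\frac{q_i}{\nrm{q_i}},\quad a_{ij}=\ip{u_i}{q_j},\quad\pi_i=\rho_i\min(\rho_i,2\rho),\quad\nu_i=\sum_ja_{ij}^4,\quad S=\sum_i\pi_i\nu_i .
\]
We have $\sum_ja_{ij}^2=1$ and $\rho_i^2\le\nu_i\le1$.
Since $x^3\min(x,2)\ge4x-3$ for $x\ge0$, and $\sum_j\rho_j=N'$,
\begin{equation}\label{eq:S}
S\ge\sum_j\rho_j^3\min(\rho_j,2\rho)\ge4\rho^3N'-3\rho^4k\ge(1-o(1))N\rho^3 .
\end{equation}
It therefore suffices to show $\cK\ge(1-o(1))S/12$, and we may assume $\cK\le S$.
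From \eqref{eq:S} we also get $\sum_j\rho_j^2\le CS/\rho^2$ and $\sum_j\rho_j^4\le S/\rho$.
Finally, $\sum_i\pi_iu_iu_i^T\preceq2\rho I$, so for all vectors $y$ and scalars $c_i$,
\begin{equation}\label{eq:bessel}
\sum_i\pi_i\ip{u_i}y^2\le2\rho\nrm y^2,\qquad\Big\lVert\sum_i\pi_ic_iu_i\Big\rVert^2\le2\rho\sum_i\pi_ic_i^2 .
\end{equation}

\textit{Step 2: a coupling with uniform signs.}
Let $b_j=\E[z_j\mid z_1,\dots,z_{j-1}]$.
The chain rule and Pinsker's inequality give $\sum_j\E b_j^2\le2\cK$.
As in \citet{marton}, construct a uniform $z'$ coordinate by coordinate, so that $z'_j\ne z_j$ with conditional probability $|b_j|/2$.
The variables $z_j-z_j'-b_j$ are martingale differences.
Hence the restriction to any set $I$ of coordinates satisfies
\begin{equation}\label{eq:marton}
\E\nrm{Q(z-z')_I}^2\le2\sum_j\E b_j^2+4\sum_j\rho_j\E|b_j|\le CS/\rho .
\end{equation}
Together with \eqref{eq:close} and \eqref{eq:S}, this gives $\E\nrm{Qz'-X}^2\le CS/\rho$.

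\textit{Step 3: a test function.}
Fix a small $\varepsilon>0$.
Let $\psi(x)=x^4\chi(x/L)-c_Lx^2$, where $\chi$ is a smooth, even, compactly supported function equal to $1$ on $[-1,1]$, and $c_L$ is chosen so that $\E\psi''(\mathsf g)=0$.
As $L\to\infty$, we have $c_L\to6$ and $\E\psi'(\mathsf g)^2\to\E(4\mathsf g^3-12\mathsf g)^2=96$.
Also $|\psi''''(x)-24|\le Cx^2/L^2$.
For a unit vector $a$ we have $\E\ip a{z'}^4=3-2\sum_ja_j^4$.
Lindeberg's replacement argument, applied to $\psi(x)-x^4$, thus shows that for large $L$,
\[
\E\psi(\ip a{z'})\le\E\psi(\mathsf g)-(2-\varepsilon)\sum_ja_j^4,\qquad\E\psi'(\mathsf g)^2\le96+\varepsilon .
\]
Fix such an $L$; constants may now depend on it.
All derivatives of $\psi$ of order at least two are bounded.

Define $f(y)=\sum_i\pi_i\psi(\ip{u_i}y)$ and $\Gamma(z)=f(Qz)$.
By \eqref{eq:bessel}, $\nabla f$ is $C\rho$-Lipschitz.
The Hermite expansion of $\psi'$ contains only odd degrees $\ge3$, and $\pi_l\le\rho_l^2$, so
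\begin{equation}\label{eq:gaussgrad}
\E\nrm{\nabla f(X)}^2\le(96+\varepsilon)\sum_{i,l}\pi_i\pi_l\ip{u_i}{u_l}^4\le(96+\varepsilon)S .
\end{equation}
Hence $\nrm{\nabla f(X')}_{L^2}\le C\sqrt S$, and Taylor's formula with \eqref{eq:close} gives $\E f(Qz)-\E f(X')=o(S)$.
The map $v\mapsto\E\psi(\sqrt v\,\mathsf g)$ has derivative zero at $v=1$.
So $|\E f(X')-\E f(X)|\le C\eta^2\sum_i\pi_i\le C\eta^2\rho N=o(S)$.
Therefore
\begin{equation}\label{eq:signal}
\E\Gamma(z)-\E\Gamma(z')\ge(2-\varepsilon-o(1))S .
\end{equation}

\textit{Step 4: the discrete gradient.}
Let $\partial_j\Gamma$ be half the difference between the values of $\Gamma$ at $z_j=1$ and $z_j=-1$, and let $\partial\Gamma=(\partial_j\Gamma)_j$.
Taylor's formula gives $\partial_j\Gamma(z)=\ip{q_j}{\nabla f(Qz)}-z_jE_j(Qz,z_j)$, where
\[
E_j(y,s)=\sum_i\pi_ia_{ij}^2\int_0^12(1-t)\,\psi''(\ip{u_i}y-2tsa_{ij})\,dt .
\]
By \eqref{eq:bessel}, $\sum_i\pi_ia_{ij}^2\le2\rho\rho_j$, so $|E_j|\le C\rho\rho_j$.
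For any signs $s_j$, Cauchy--Schwarz gives
\[
\sum_j\big(E_j(y,s_j)-E_j(y',s_j)\big)^2\le C\rho^2\nrm{y-y'}^2,\qquad\sum_j\big(E_j(y,s_j)-E_j(y,0)\big)^2\le C\rho S .
\]
Moreover, $E_j(X,0)$ has mean zero.
The Poincar\'e inequality and \eqref{eq:bessel} bound its variance by $C\rho\sum_i\pi_ia_{ij}^4$, which sums over $j$ to $C\rho S$.
Combining these bounds with Step~2 and \eqref{eq:gaussgrad},
\begin{equation}\label{eq:cubegrad}
\E\nrm{\partial\Gamma(z')}^2\le(96+\varepsilon+o(1))S .
\end{equation}
Next let $z''$ be an independent uniform sign vector.
For every set $I$, the same bounds give
\begin{equation}\label{eq:stable}
\E\nrm{\partial\Gamma(z_I,z''_{I^c})-\partial\Gamma(z'_I,z''_{I^c})}^2
\le C\rho^2\Big(\E\nrm{Q(z-z')_I}^2+\sum_j\rho_j^2\E|b_j|\Big)\le C\rho S .
\end{equation}

\textit{Step 5: the variance.}
For $j\ne l$, the Fourier--Walsh coefficient of $z_jz_l$ in $\Gamma$ is $\sum_i\pi_ia_{ij}a_{il}c_{ijl}$.
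Here $c_i=\E\psi''(\sum_ra_{ir}z'_r)$, while $c_{ij}$ and $c_{ijl}$ are the same expectation with $z_j'$, respectively $z'_j$ and $z'_l$, replaced by independent uniform variables on $[-1,1]$.
Lindeberg's argument gives $|c_i|\le C\nu_i$, and Taylor's formula gives
\[
|c_{ij}-c_i|\le Ca_{ij}^2,\qquad c_{ijl}=c_{ij}+(c_{il}-c_i)+O(a_{ij}^2a_{il}^2).
\]
By \eqref{eq:bessel}, the first term contributes
\[
\sum_{j,l}\Big(\sum_i\pi_ia_{ij}c_{ij}a_{il}\Big)^2=\sum_j\Big\lVert\sum_i\pi_ia_{ij}c_{ij}u_i\Big\rVert^2\le C\rho\sum_{i,j}\pi_ia_{ij}^2(\nu_i^2+a_{ij}^4)\le C\rho S .
\]
The second is handled symmetrically.
The third contributes at most $C\sum_{j,l}(\sum_i\pi_ia_{ij}^2)(\sum_i\pi_ia_{ij}^4a_{il}^6)\le C\rho S$.
So the degree-two part of $\Gamma$ has squared norm $o(S)$.
Since $\Gamma$ is even, its other nonconstant terms have degree at least four.
A term of degree $r$ is counted $r$ times in $\E\nrm{\partial\Gamma(z')}^2$, so \eqref{eq:cubegrad} gives $\Var\Gamma(z')\le(24+\varepsilon+o(1))S$.

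\textit{Step 6: conclusion.}
Order the coordinates by independent uniform times in $[0,1]$.
Let $I(t)$ be the set of coordinates with time below $t$, and $I_j$ the set of those preceding $j$.
Put $\Delta^I(z)=\E_{z''}\partial\Gamma(z_I,z''_{I^c})$.
Revealing one coordinate at a time gives
\[
\Gamma(z)-\E\Gamma(z')=\sum_jz_j\Delta_j^{I_j}(z).
\]
The bound $\sum_j\E b_j^2\le2\cK$ holds for every order, and $\partial_j\Gamma$ does not depend on $z_j$.
Thus
\[
\big(\E\Gamma(z)-\E\Gamma(z')\big)^2\le2\cK\sum_j\E\,\Delta_j^{I_j}(z)^2=2\cK\int_0^1\E\nrm{\Delta^{I(t)}(z)}^2dt .
\]
With $z'$ in place of $z$, the integral equals $\Var\Gamma(z')$, by orthogonality of martingale differences.
By \eqref{eq:stable} and Jensen's inequality, this replacement changes its square root by $o(\sqrt S)$.
Now \eqref{eq:signal} yields $(2-\varepsilon-o(1))^2S^2\le2\cK(24+\varepsilon+o(1))S$.
Let $R\to\infty$ and then $\varepsilon\to0$.
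\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
If $H$ has condition number at most $2^R$, then every sign scheme of rate $R$ satisfies
\[
D_H\ge|H|^{1/N}4^{-R}\Big(1+\frac{1-o(1)}{6R^3}\Big)
\]
as $R\to\infty$, uniformly in $N$, $H$ and the scheme.
\end{theorem}

\begin{proof}
We may assume $D_H\le2|H|^{1/N}4^{-R}$, so that $\E\nrm{V-W}_F^2\le2^{1-R}N$.
Also $I(W;J)\le\cH(J)\le NR^{-4}$.
By (T1), the squared Wasserstein distance from the conditional law of $F_Jz$ given $J$ to $\cN(0,I_N)$ has mean $O(NR^{-4})$.
By Markov's inequality, Proposition~\ref{prop:entropy} applies conditionally on $J$ with probability $1-o(1)$.
Hence
\[
(1-o(1))\frac N{12R^3}\le k\ln2-\cH(z\mid J)\le RN\ln2-\cH(z,J)\le\frac N2\ln\frac{D_H}{|H|^{1/N}4^{-R}},
\]
where the last step uses $\cH(z,J)\ge I(W;V)$ and \eqref{eq:shannon}.
\end{proof}

\section{Walking in the Kernel of a Gaussian Matrix}\label{sec:walk}

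Our decoder projects $z$ onto the row space of a Gaussian matrix $G$.
The encoder starts from a real vector with the desired projection and moves it, nearly within $\ker G$, to a point near a vertex of the cube.
This section reduces the design of such a motion to a problem about scalar martingales.

Let $G$ have $P$ blocks of $p$ rows and $P'$ blocks of $b$ columns.
Put $d=Pp$, $k=P'b$ and $\rho_0=p/b\le0.334$.
The entries of $G$ are independent, with law $\cN(0,K_{ac}/b)$ in block $(a,c)$.
All row and column sums of $K$ are at most $1$.
Write row block $a$ as $G_a=X_aS_a$, where $X_a\in\R^{p\times k}$ is standard Gaussian and $S_a$ is diagonal with entries $\sqrt{K_{ac}/b}$.

A \emph{program} assigns a scalar process to each column block $c$.
At step $t=1,\dots,T$, the process receives fresh standard Gaussians $\xi_{1,t},\dots,\xi_{P,t}$ and a fresh private seed.
It outputs a number $f_{c,t}$ depending on everything received so far.
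Conditionally on the earlier steps, $f_{c,t}$ must have mean zero and fourth moment at most $C$.
Define
\[
\alpha_{a,t}=\rho_0^{-1/2}\sum_c\sqrt{K_{ac}}\;\E[f_{c,t}\xi_{a,t}],\qquad\beta_{a,t}=\Big(\sum_cK_{ac}\E f_{c,t}^2\Big)^{1/2},
\]
and $\beta_{a,0}=\alpha_{a,T+1}=0$.
Intuitively, step $t$ creates an error of size $\beta_{a,t}$ in row block $a$, and the next step removes an amount $\alpha_{a,t+1}$ of it.

\begin{algorithm}[h]
\caption{Kernel walk}\label{alg:walk}
\begin{algorithmic}
\State \textbf{Input:} $X_1,\dots,X_P$, a program, and independent seeds for all $k$ columns
\State For each $a$: let $u_{a,1}\in\R^p$ be a fixed unit vector and $\Pi_{a,0}\gets0$
\For{$t=1$ \textbf{to} $T$}
\State For each $a$: $\xi_{a,t}\gets(I-\Pi_{a,t-1})X_a^Tu_{a,t}+\Pi_{a,t-1}\tilde\xi_{a,t}$, with fresh $\tilde\xi_{a,t}\sim\cN(0,I_k)$
\State Compute $f_t\in\R^k$, running the program in column $i$ on the $i$th entries of the $\xi_{a,t}$
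\For{$a=1$ \textbf{to} $P$}
\State $e_{a,t}\gets$ unit vector along $(I-\Pi_{a,t-1})S_af_t$ (any unit vector in $\ker\Pi_{a,t-1}$ if this is $0$)
\State $\zeta_{a,t}\gets$ component of $X_ae_{a,t}$ orthogonal to $u_{a,1},\dots,u_{a,t}$
\State $\Pi_{a,t}\gets\Pi_{a,t-1}+e_{a,t}e_{a,t}^T$, \quad $u_{a,t+1}\gets-\zeta_{a,t}/\nrm{\zeta_{a,t}}$
\EndFor
\EndFor
\State \textbf{Output:} $f=f_1+\dots+f_T$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:walk}
Suppose $p>T$ and the seeds are independent of the $X_a$.
Then the columns in Algorithm~\ref{alg:walk} run independent copies of their scalar processes, with exactly the prescribed laws, and
\[
\frac1p\E\nrm{G_af}^2\le2\sum_{t=0}^T(\alpha_{a,t+1}-\beta_{a,t})^2+\frac{CT^4}{\sqrt p}.
\]
\end{lemma}

\begin{proof}
We use Gaussian conditioning as in \citet{bolthausen}, and drop the index $a$.
The algorithm observes the projections of $X$ onto the subspaces $u_t\otimes\ker\Pi_{t-1}$ and $\{u_1,\dots,u_t\}^\perp\otimes e_t$.
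These subspaces are mutually orthogonal, and each is determined before it is observed.
So each observation is conditionally a standard Gaussian in its subspace.
Thus the $\xi_{a,t}$ are iid $\cN(0,I_k)$ and independent of the seeds, which proves the first claim.
Also $\nrm{\zeta_t}^2\sim\chi^2_{p-t}$.

Let $q_t=Sf_t$, $q_{\ge t}=\sum_{s\ge t}q_s$ and $q=q_{\ge1}$.
We have $Xe_s=\sum_{t\le s}\ip{\xi_t}{e_s}u_t-\nrm{\zeta_s}u_{s+1}$.
Expanding $q$ in the vectors $e_s$ gives
\[
G_af=Xq=\sum_{t=1}^{T}\ip{\xi_t}{(I-\Pi_{t-1})q_{\ge t}}\,u_t-\sum_{t=1}^T\nrm{\zeta_t}\ip{e_t}{q_{\ge t}}\,u_{t+1}.
\]
We estimate these coefficients using $\tr S^2\le1$, $\nrm S^2\le1/b$ and $\E\nrm{q_{\ge t}}^4\le CT^4$.

The variable $\ip{\xi_t}{q_{\ge t}}$ is a sum over independent columns, with mean $\sqrt p\,\alpha_t$ and variance at most $CT^2$.
By Cauchy--Schwarz, $\E\ip{\Pi_{t-1}\xi_t}{q_{\ge t}}^2\le CT^3$.

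Next, $\ip{e_t}{q_{\ge t}}=\nrm{(I-\Pi_{t-1})q_t}+\ip{e_t}{q_{\ge t+1}}$.
Given the earlier steps, the entries of each $q_s$ are independent and centered, with variance at most $C/b$.
Hence $\E\nrm{\Pi_{t-1}q_t}^2+\E\ip{e_t}{q_{\ge t+1}}^2\le CT/b$.
Furthermore, $\E(\nrm{q_t}-\beta_t)^2\le\E\big|\nrm{q_t}^2-\beta_t^2\big|\le C/\sqrt b$, and $\E(\nrm{\zeta_t}-\sqrt p)^4\le CT^2$.

So the coefficient of $u_{t+1}$ is $\sqrt p(\alpha_{t+1}-\beta_t)$, up to an error with second moment at most $CT^3\sqrt p$.
Summing over the orthonormal vectors $u_t$ finishes the proof.
\end{proof}

To conclude that $f$ is close to $\ker G$, we need $G$ to be well conditioned.

\begin{lemma}\label{lem:smin}
If the row sums of $K$ are at least $0.99$ and $b\ge CP^2$, then $GG^T\succeq I/16$ with probability at least $1-2/d$.
\end{lemma}

\begin{proof}
Fix a nonnegative unit vector $r\in\R^P$ and put $s_c^2=\sum_aK_{ac}r_a^2$, so that $0.99\le\nrm s^2\le1$.
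Let $u$ and $v$ range over the vectors with block norms $r_a$ and $s_c$.
Apply (T3) to
\[
u^TGv+\sum_{a,c}\sqrt{K_{ac}/b}\;r_as_cg_{ac}\quad\text{and}\quad\sum_{a,c}\sqrt{K_{ac}/b}\,\big(r_a\ip{g'_{ac}}{v_c}+s_c\ip{g''_{ac}}{u_a}\big),
\]
where $g,g',g''$ are independent standard Gaussians.
The covariances differ by $\sum_{a,c}(K_{ac}/b)(r_a^2-\ip{u_a}{u_a'})(s_c^2-\ip{v_c}{v_c'})\ge0$, as required.
We obtain
\[
\E\min_u\nrm{G^Tu}\ge\sqrt{1-1/b}\,\nrm s^2-\sqrt{\rho_0}\sum_ar_a\Big(\sum_cK_{ac}s_c^2\Big)^{1/2}\ge0.98-\sqrt{\rho_0}\ge0.4 .
\]
The minimum is $b^{-1/2}$-Lipschitz in the $X_a$, so it exceeds $0.3$ except with probability $e^{-cb}$.
Since $\E\nrm G_F^2\le d$, we have $\nrm G\le d$ except with probability $1/d$.
Take a union bound over a $1/(20d)$-net of vectors $r$, which has at most $(41d)^P$ points.
\end{proof}

\section{The Base Quantizer}\label{sec:base}

We now design the program.
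Each column gradually ``learns'' its final sign from simulated noisy observations, and the columns do so one after another, along a moving front.

\subsection{A Scalar Martingale}

Fix $0<\rho\le0.334$, which will be slightly above $1/R$, and a small $\sigma>0$.
Let $z$ be a uniform sign and $s=\sqrt{1-\sigma^2}\,z+\sigma\mathsf g$.
Observe $Y_\gamma=\gamma s+B_\gamma$, where $B$ is a Brownian motion.
At time $\gamma$, the signal-to-noise ratio for $z$ is
\[
g=g(\gamma)=\frac{(1-\sigma^2)\gamma}{1+\sigma^2\gamma}.
\]
At the time $\gamma_1$ when $g$ reaches $g_1:=5/\rho$, we also reveal $z$.
Let $x_\gamma$ be the posterior mean of $s$, and let $\mm(\gamma)=\E(s-x_\gamma)^2$.

Write $\mm_b(g)=e^{-g/2}\E\sech(\sqrt g\,\mathsf g)$ for the minimum mean squared error of a sign, and $I_b(g)=\frac12\int_0^g\mm_b$ for its mutual information.
Put $\theta=\sigma^2/(1-\sigma^2)$.
Conditioning on $z$ gives
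\begin{equation}\label{eq:mmse}
\gamma\mm(\gamma)=\theta g+(1-\theta g)\,g\,\mm_b(g)\mathbf 1_{g<g_1},\qquad\int_0^\gamma\mm=\ln(1+\sigma^2\gamma)+2I_b(\min(g,g_1)).
\end{equation}
The posterior variance of $s$ never exceeds $1$, so (T5) gives $0\le-\mm'\le\mm\le1$ on $[0,1]$.
By \eqref{eq:mmse}, also $|\mm''|\le C$ there.
From $\cosh x\le e^{x^2/2}$ and $\int_\R\sech=\pi$ we get
\begin{equation}\label{eq:binary}
\mm_b(g)\ge\frac{e^{-g/2}}{\sqrt{1+g}},\qquad\ln4-2I_b(g)\le\sqrt{2\pi/g}\;e^{-g/2}.
\end{equation}

\begin{lemma}\label{lem:step}
For $\gamma<\gamma'$, the observation process can be advanced from $\gamma$ to $\gamma'$, with its correct law, using a fresh standard Gaussian $\xi$ and a private seed, in such a way that
$\E[(x_{\gamma'}-x_\gamma)\xi]=\mm(\gamma')\sqrt{\gamma'-\gamma}$.
\end{lemma}

\begin{proof}
The innovation process $\tilde B_\gamma=Y_\gamma-\int_0^\gamma x_u\,du$ is a Brownian motion in the observer's filtration, and
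\[
\E[(x_{\gamma'}-x_\gamma)(\tilde B_{\gamma'}-\tilde B_\gamma)]=\E[(s-x_\gamma)(\tilde B_{\gamma'}-\tilde B_\gamma)]=\int_\gamma^{\gamma'}\mm\ge(\gamma'-\gamma)\mm(\gamma').
\]
So some coupling has at least the stated covariance.
Given the past, the quantile coupling of $x_{\gamma'}$ and $\xi$ maximizes the covariance, and we use it instead.
It is explicit, because $x_{\gamma'}$ is conditionally an increasing function of a mixture of at most two Gaussians.
The seed samples the rest of the state given $x_{\gamma'}$.
Mixing $\xi$ with private Gaussian noise lowers the covariance to the stated value.
\end{proof}

The increment has variance $\mm(\gamma)-\mm(\gamma')$.
Its conditional fourth moment is at most that of $s-x_\gamma$, which is bounded.

\subsection{An Equal-Area Rule}

The front will connect two solutions of $\gamma\mm(\gamma)=\rho$.
For this, the potential $\Psi(\gamma)=\int_0^\gamma\mm-\rho\ln\gamma$ must take the same value at both.
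This condition determines $\sigma$, and with it the distortion.

\begin{lemma}\label{lem:area}
There are $\sigma>0$ and $\gamma_0<\gamma_1<\gamma_2$ with the following properties.
\begin{enumerate}
\item[(i)] $\gamma_0\mm(\gamma_0)=\gamma_2\mm(\gamma_2)=\theta g(\gamma_2)=\rho$. Also $\rho\le\gamma_0\le1.62\rho$ and $\gamma_1\le7/\rho$.
\item[(ii)] $U:=\Psi-\Psi(\gamma_0)$ vanishes at $\gamma_2$ and is positive on $(\gamma_0,\gamma_2)$.
On $[\gamma_0,\gamma_1]$ it is at least $c\min(\gamma-\gamma_0,\rho)^2$.
\item[(iii)] The number $\Theta:=\frac1{\rho(1-\rho)}\int_0^{\gamma_0}(\mm^2+\rho\,\mm')$ is at least $0.9$, and
\[
\sigma^2/\Theta\le4^{-1/\rho}\big(1+\min\{0.95\rho^3,\ \rho^3/6+C\rho^4\}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We consider $\sigma^2\le\bar\sigma^2:=e^{-2I_b(g_1)/\rho}$.
By \eqref{eq:binary},
\[
\bar\sigma^2\le4^{-1/\rho}\exp(0.65e^{-2.5/\rho}/\rho)\le(1+0.03\rho^3)4^{-1/\rho},\qquad\theta\le1.02\cdot4^{-1/\rho}\le0.146\rho^2 .
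\]
In particular, $\theta g_1\le0.73\rho$.
So $\gamma_1\le7/\rho$, and $\gamma_1$ is below $\gamma_2:=\rho/((1-\rho)\sigma^2)$, which satisfies (i).

\textit{Comparison with a Gaussian prior.}
Let $t=\gamma/(1+\gamma)$ and $\delta(\gamma)=1/(1+\gamma)-\mm(\gamma)\ge0$.
We claim that $\delta\le\frac23t^3$ for $\gamma<\gamma_1$.
Put $\tau=g/(1+g)\le t$.
The product formula for $\cosh$ gives $\ln\cosh x\le x^2/2-x^4/12+x^6/45$.
Absorb $e^{-x^2/2}$ into the Gaussian density in $\mm_b$, and apply Jensen's inequality under the resulting law $\cN(0,\tau)$.
This gives
\[
\ln\big((1+g)\mm_b(g)\big)\ge\frac{\ln(1+g)-g}2+\frac{\tau^2}4-\frac{\tau^3}3\ge-\frac23\tau^3-\frac{\tau^4}{2(1-\tau)}.
\]
Thus $\delta_b(g):=1/(1+g)-\mm_b(g)\le\frac23\tau^3$.
By \eqref{eq:mmse}, $\delta=(1-\theta g)(g/\gamma)\delta_b(g)$, which proves the claim.
The expansion $\mm_b=1-g+g^2-\frac53g^3+O(g^4)$ also shows that $\delta=\frac23\gamma^3(1+O(\gamma+\sigma^2))$.

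\textit{Choice of $\gamma_0$ and $\sigma$.}
On $[0,1]$ we have $(\gamma\mm)'\ge(1-\gamma)\mm\ge0.4(1-\gamma)$ and $t-\frac23t^4/(1-t)\le\gamma\mm\le t$.
So $\gamma\mm=\rho$ has a unique root $\gamma_0$ there, with $\rho\le t_0\le1.05\rho$.
This proves (i).
The root minimizes $\Psi$ on $(0,1]$.
With $\gamma_*=\rho/(1-\rho)$, we therefore have
\[
0\le\Psi(\gamma_0)\le\Psi(\gamma_*)=h_b(\rho)-\int_0^{\gamma_*}\delta,\qquad\Psi(\gamma_2)=h_b(\rho)+\rho\ln(\sigma^2/\bar\sigma^2).
\]
By continuity, some $\sigma\in(0,\bar\sigma]$ makes $\Psi(\gamma_0)=\Psi(\gamma_2)$.
We fix it, and note that
\begin{equation}\label{eq:sigma}
\sigma^2\le\bar\sigma^2\exp\Big(-\frac1\rho\int_0^{\gamma_*}\delta\Big)=4^{-1/\rho}\big(1-\rho^3/6+O(\rho^4)\big).
\end{equation}

\textit{Proof of (ii).}
We have $\gamma U'=\gamma\mm-\rho$.
So $U$ increases on $[\gamma_0,1]$, and $U\ge c(\gamma-\gamma_0)^2$ on $[\gamma_0,\gamma_0+0.1]$.
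For $\gamma\ge1$ we have $g\ge0.9$.
As long as $g\le3$, we also have $\gamma\mm\ge ge^{-g/2}/\sqrt{1+g}$.
This function is log-concave and exceeds $0.334$ at $g=0.9$ and $g=3$.
Hence $U$ keeps increasing until $g=3$.

For $g\ge3$, we use $U=\Psi-\Psi(\gamma_2)$.
With $\mathrm{kl}$ denoting the binary divergence, \eqref{eq:mmse} gives
\[
U=\mathrm{kl}(\rho\Vert\theta g)-2\big(I_b(g_1)-I_b(\min(g,g_1))\big).
\]
This is positive on $[\gamma_1,\gamma_2)$.
By \eqref{eq:binary}, the subtracted term is at most $1.45e^{-g/2}$.
Two ranges remain.
\begin{itemize}
\item For $3\le g\le2.5/\rho$, we have $U\ge\ln4-h_b(\rho)-\rho\ln(1.02g)-1.45e^{-g/2}$.
This bound is concave in $\ln g$.
Its two endpoint values decrease in $\rho$ and exceed $0.03$ at $\rho=0.334$.
\item For $2.5/\rho\le g\le5/\rho$, Pinsker's inequality gives $\mathrm{kl}\ge2\rho^2(1-0.146\rho g)^2$.
The ratio of this bound to $1.45e^{-g/2}$ is log-concave in $g$.
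Its two endpoint values decrease in $\rho$ and exceed $2$ at $\rho=0.334$.
So $U\ge0.07\rho^2$.
\end{itemize}

\textit{Proof of (iii).}
Write $\delta_0=\delta(\gamma_0)$.
We have $\mm^2\ge(1+\gamma)^{-2}-2\delta/(1+\gamma)$, $t_0=\rho+\gamma_0\delta_0$ and $(1-\rho)\gamma_0\ge\rho$.
Therefore
\[
\rho(1-\rho)\Theta\ge t_0-\rho(t_0+\delta_0)-2\int_0^{\gamma_0}\frac{\delta\,d\gamma}{1+\gamma}\ge\rho(1-\rho)-\frac43\int_0^{t_0}\frac{t^3\,dt}{1-t}.
\]
The last integral is at most $t_0^4/4+t_0^5/(5(1-t_0))$.
Using $t_0\le1.05\rho$ gives $\Theta\ge1-0.88\rho^3$, and $\sigma\le\bar\sigma$ then gives the first bound.
Using $t_0=\rho+O(\rho^4)$ gives $\Theta\ge1-\rho^3/3-O(\rho^4)$, and \eqref{eq:sigma} then gives the second.
\end{proof}

\begin{lemma}[The front]\label{lem:front}
There is an increasing differentiable function $\gamma\colon\R\to(\gamma_0,\gamma_2)$ with $\gamma(0)=\gamma_1$ such that
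\[
\gamma(\tau)=\rho\int_0^\infty\frac{e^{-s}\,ds}{M(\tau+s)},\qquad\text{where}\quad M(\tau)=\int_0^\infty e^{-s}\,\mm(\gamma(\tau-s))\,ds .
\]
Moreover, $\gamma(-h^{-2})\le\gamma_0+h$ for $0<h\le c\rho$.
\end{lemma}

\begin{proof}
Define $u(\gamma)>1$ by $\rho(u-1-\ln u)=U(\gamma)$, and solve $\dot\gamma=\gamma(1-1/u)$ with $\gamma(0)=\gamma_1$.
Near $\gamma_0$ and $\gamma_2$, the function $U$ is smooth and vanishes to at least second order.
So the solution stays in $(\gamma_0,\gamma_2)$ for all time.
Differentiating the definition of $u$ gives $\rho\dot u=\gamma\mm-\rho$ for $\tau\ne0$.
Hence $M:=\rho u/\gamma$ satisfies $\dot M=\mm-M$ and $\dot\gamma=\gamma-\rho/M$.
Both functions are bounded, so integration gives the two formulas.
By Lemma~\ref{lem:area}(ii), $\dot\gamma\ge ch\gamma$ on $[\gamma_0+h,\gamma_1]$.
This interval is thus crossed in time at most $Ch^{-1}\ln(7/\rho^2)\le h^{-2}$.
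\end{proof}

\subsection{The Code}

\begin{theorem}\label{thm:base}
For every $R\ge3$ and every power of two $d\ge2^{CR}$, there are $k\le Rd$, a matrix $F\in\R^{d\times k}$, and a randomized encoder $w\mapsto z\in\{\pm1\}^k$ running in time $2^{O(R)}d^2$, such that for $w\sim\cN(0,I_d)$,
\[
\frac1d\E\nrm{w-Fz}^2\le D(R):=4^{-R}\Big(1+\min\Big\{\frac1{R^3},\ \frac1{6R^3}+\frac C{R^4}\Big\}\Big).
\]
\end{theorem}

\begin{proof}
Set $1/\rho=R-R^{-4}/100$ and $h=2^{-\lceil C_1R\rceil}$, with $C_1$ a large constant.
In Section~\ref{sec:walk}, take
\[
P=h^{-3},\qquad P'=P+h^{-2},\qquad p=d/P\ge h^{-26},\qquad b=\lceil pe^{7h}/\rho\rceil .
\]
Then $\rho_0\le\rho e^{-7h}$ and $k/d\le(1+Ch)/\rho\le R$.
Let $K_{ac}=K_{c-a}$, where $K_i=(1-e^{-h})e^{-ih}$ for $i\ge0$ and $K_i=0$ otherwise.
So each row of $G$ resembles a binary expansion, but with random coefficients and a base barely above $1$.

We compute $\alpha$ and $\beta$ as if the column blocks continued indefinitely.
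Removing those beyond $P'$ changes each value by at most $Ch^{-2}e^{-1/(2h)}$, which is absorbed in the error terms below.
Every column runs the martingale $x_\gamma$ through Lemma~\ref{lem:step}.
The driving variable $\xi$ is a linear combination of the available Gaussians, completed to unit variance by private noise.
If one of these Gaussians has coefficient $\omega$, its covariance with the increment is $\omega$ times that of $\xi$.

\textit{Phase I: absorbing the source.}
All columns advance from $0$ to $\gamma_0$ in $1/h$ steps of length $\Delta=h\gamma_0$.
Define
\[
\mu_t=\mm(t\Delta)\sqrt\Delta,\qquad\nu_t=\mm((t-1)\Delta)-\mm(t\Delta),\qquad\ell_t^2=\frac{\mu_t^2-\rho\nu_t}{\rho(1-\rho)},\qquad r_t=\frac{\rho\ell_t}{\mu_t}.
\]
Since $\mm(\gamma_0)^2\ge1.62^{-2}>\rho$ and $\nu_t\le\Delta$, we have $\ell_t^2>0$.
Also $r_t^2\le\rho/(1-\rho)<1$.
The seed contains a standard Gaussian $\eta_t$.
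We give it the coefficient $r_t$, and give $\xi_{a,t}$ the coefficient $((1-r_t^2)K_{ac}\rho_0/\rho)^{1/2}$.
The squares sum to at most $1$.
The output $f_{c,t}$ is the increment of $x$ minus $\ell_t\eta_t$.
Then
\[
\alpha_{a,t}^2=\frac{(1-r_t^2)\mu_t^2}\rho=\nu_t+(1-2\rho)\ell_t^2=\nu_t-2r_t\mu_t\ell_t+\ell_t^2=\beta_{a,t}^2 .
\]
As $\mm'$ and $\mm''$ are bounded, this quantity is $O(h)$ and changes by $O(h^2)$ per step.
Since $(x-y)^2\le|x^2-y^2|$ for $x,y\ge0$, the phase contributes $O(h)$ to the sum in Lemma~\ref{lem:walk}.
The variable $y=\sum_t\ell_t\eta_t$ is Gaussian with variance $\Theta_h=\sum_t\ell_t^2=\Theta+O(h)$.

\textit{Phase II: moving the front.}
We now index the steps by $t=-h^{-3},\dots,P'$.
Step $t$ advances column block $c$ to time $\gamma((t-c)h)$ and outputs the increment of $x$.
The first step uses only private noise.
It has $\alpha=0$ and, by Lemma~\ref{lem:front}, $\beta^2\le h$.
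For the later steps, define
\[
\mm_j=\mm(\gamma(jh)),\quad\Delta_j=\gamma(jh)-\gamma((j-1)h),\quad M_j=\sum_iK_i\mm_{j-i},\quad B_j=M_{j-1}-M_j\le h .
\]
With $j=t-a$, give $\xi_{a,t}$ the coefficient
\[
\omega_{a,c,t}=\frac1{M_j}\Big(\frac{\rho_0K_{c-a}B_{j-1}}{\Delta_{t-c}}\Big)^{1/2}.
\]
Substitution gives $\beta_{a,t}^2=B_j$ and $\alpha_{a,t}^2=B_{j-1}$.
So each step cancels the error of the preceding one exactly.

We must check that $\sum_a\omega_{a,c,t}^2\le1$.
Write $-\dot M(\tau)=\int_{(-\infty,\tau]}e^{s-\tau}\,d(-\mm\circ\gamma)(s)$.
Both $e^\tau M$ and $-e^\tau\dot M$ are nondecreasing.
Comparing sums with integrals gives, for $|\tau-jh|\le h$,
\[
M_j\ge M((j+1)h)\ge e^{-2h}M(\tau),\qquad B_{j-1}\le-he^h\dot M((j-1)h)\le-he^{3h}\dot M(\tau).
\]
Now differentiate the formula for $\gamma$ in Lemma~\ref{lem:front}.
For $(l-1)h\le\tau\le lh$, we obtain
\[
\dot\gamma(\tau)=\rho\int_0^\infty e^{-s}\,\frac{-\dot M(\tau+s)}{M(\tau+s)^2}\,ds\ge\frac{\rho e^{-7h}}h\sum_iK_i\frac{B_{l+i-1}}{M_{l+i}^2}.
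\]
Integrating over $\tau$ gives $\Delta_l\ge\rho_0\sum_iK_iB_{l+i-1}/M_{l+i}^2$.
With $l=t-c$, this is the required inequality.

\textit{The outcome.}
The program has $T\le4h^{-3}$ steps.
The terms of the sum in Lemma~\ref{lem:walk} at the ends of the two phases are each $O(h)$.
Write $x,y\in\R^k$ for the final values in all columns, so that $f=x-y$.
Then Lemma~\ref{lem:walk} gives $\E\nrm{Gf}^2\le Chd$.

Let $F_0=(GG^T)^{-1/2}G$, which has orthonormal rows.
On the event of Lemma~\ref{lem:smin}, $\nrm{F_0f}\le4\nrm{Gf}$.
Off this event we use $\nrm{F_0f}\le\nrm f$ and $\E\nrm f^4\le Ck^2$.
Thus $\E\nrm{F_0f}^2\le Chd+Ck/\sqrt d\le Chd$.

Every column ends at a time $\gamma\in[\gamma_1,\gamma_2)$, so its sign has been revealed.
Hence $x=\sqrt{1-\sigma^2}\,z+e$ with $z\in\{\pm1\}^k$, where $e_i$ is the posterior mean of $\sigma\mathsf g$ in column $i$.
Its second moment is $\sigma^2\theta g(\gamma)\le\rho\sigma^2$.
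So $\E\nrm e^2\le(1+Ch)\sigma^2d$.

\textit{Encoding a given vector.}
Given $w$, draw $\tilde w\sim\cN(0,I_k)$ and set
\[
y=\sqrt{\Theta_h}\,\big(F_0^Tw+(I-F_0^TF_0)\tilde w\big).
\]
Then $y\sim\cN(0,\Theta_hI_k)$ is independent of the $X_a$, and $F_0y=\sqrt{\Theta_h}\,w$.
Sample the seeds $\eta_t$ from their Gaussian conditional law given $\sum_t\ell_t\eta_t=y$.
They are then iid and independent of the $X_a$.
Run Algorithm~\ref{alg:walk} and output $z$.
With $F=\sqrt{(1-\sigma^2)/\Theta_h}\,F_0$, we have
\[
w-Fz=\frac{F_0(e-f)}{\sqrt{\Theta_h}},\qquad\text{so}\qquad\frac1d\E\nrm{w-Fz}^2\le\frac{\sigma^2}\Theta+C\sqrt h .
\]
For large $C_1$, Lemma~\ref{lem:area}(iii) bounds this by $D(R)$.
The bound holds on average over the $X_a$, hence for some fixed choice.
The walk takes $O(Tdk+T^2Pk)$ operations.
\end{proof}

\section{WaterSign: Rate Allocation for General Hessians}\label{sec:hessian}

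The base quantizer controls only the Euclidean norm of its error.
To use it within GPTQ, we split $W$ into tiles and rotate so that the residual Hessian of each tile is nearly scalar.
Waterfilling then determines the \emph{number of signs} in each tile, where WaterSIC and WaterKron vary the grid spacing.
Rotations and tile-wise error propagation are standard \citep{qtip,gptq2d}.

\begin{theorem}\label{thm:hessian}
Fix $\kappa\ge1$.
For all $R\ge R_0(\kappa)$ there is $L=2^{O(R)}$ with the following property.
If $L$ divides $m$ and $n$, and $H$ has condition number at most $\kappa$, then some sign scheme of rate $R$ achieves
\[
D_H\le|H|^{1/N}4^{-R}\Big(1+\frac1{6R^3}+O_\kappa(R^{-4})\Big).
\]
Computing $Vx$ takes at most $RN$ signed additions and $2^{-R}N+L(m+n)$ multiply-adds.
Encoding takes time $2^{O(R)}N+O(N^3)$ in general, and $2^{O(R)}N+O(m^3+n^3)$ if $H=A\otimes B$.
\end{theorem}

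\begin{proof}
Scale $H$ so that its spectrum lies in $[1,\kappa]$, and put $\varepsilon=2^{-R}R^{-4}$.
Choose a power of two $d=2^{O(R)}$ such that $d\ge\varepsilon^{-2}$ and Theorem~\ref{thm:base} applies to all rates in $[3,2R]$.
Let $L$ be a multiple of $d^2$.

\textit{Tiles.}
Replace $W$ by $O_1WO_2^T$, where $O_1,O_2$ are block diagonal with independent Haar blocks in $SO(L)$, and conjugate $H$ accordingly.
Split $W$ into tiles $W_i$ of size $d\times d^2$, in column-major order.
Factor $H=\Lambda^T\diag(S_i)\Lambda$, with $\Lambda$ block unit lower triangular.
Write $\delta=\vecop(V-W)$ and $e=\Lambda\delta$.
Then
\[
\delta^TH\delta=\sum_ie_i^TS_ie_i,\qquad e_i=V_i-\tilde W_i,\qquad\tilde W_i=W_i-\sum_{j<i}\Lambda_{ij}\delta_j .
\]
We quantize the corrected tiles $\tilde W_i$ in order.

The matrix $S_i^{-1}$ is the first diagonal block of the inverse of the restriction of $H$ to the tiles $j\ge i$.
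So $S_i$ has spectrum in $[1,\kappa]$, and its entries are $C\kappa^3$-Lipschitz in $(O_1,O_2)$.
Rotating the $d$ rows and the $d^2$ columns that meet tile $i$ preserves the subspace of every tile, and conjugates $S_i$.
Hence $\E S_i$ commutes with $SO(d^2)\otimes SO(d)$ and is scalar.
By (T4), $\E\nrm{S_i-\E S_i}_F^2\le C\kappa^6d^6/L$.
Put $\lambda_i=|S_i|^{1/d^3}$.
For a suitable $L=2^{O(R)}$, we can thus fix $O_1,O_2$ so that the average of $\nrm{S_i}/\lambda_i$ over the tiles is at most $1+\varepsilon$.

\textit{Rates.}
Let $R_i$ be $R-R^{-4}+\frac12\log_2(\lambda_i/|H|^{1/N})$, rounded down to a multiple of $R^{-4}$.
The geometric mean of the $\lambda_i$ is $|H|^{1/N}$, so the $R_i$ average to at most $R-R^{-4}$.
As $R_i=R+O_\kappa(1)$, the distortions $D_i=D(R_i)$ satisfy
\[
\lambda_iD_i\le D_*:=|H|^{1/N}4^{-R}\Big(1+\frac1{6R^3}+C_\kappa R^{-4}\Big).
\]

\textit{Quantizing a tile.}
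Let $F_i$ be the matrix of Theorem~\ref{thm:base} for rate $R_i$, and let $Q_i$ be an independent Haar orthogonal $d\times d$ matrix.
For each column $w$ of $\tilde W_i$, let $s$ be $\nrm w/\sqrt d$ rounded up to a multiple of $\varepsilon$.
Draw $\chi$ from the chi distribution with $d$ degrees of freedom.
Given $w$, the vector $\chi Q_iw/\nrm w$ is standard Gaussian.
Encode it to $z$ and reconstruct $w$ as $sQ_i^TF_iz$.
Since $\E(\chi-\sqrt d)^2\le1$, the conditional $L^2$ norm of the error is at most
\[
s\sqrt{dD_i}+s+\varepsilon\sqrt d\le(\sqrt{D_i}+\varepsilon)\nrm w+3\varepsilon\sqrt d .
\]

\textit{Distortion.}
Let $\cE^2=\frac1N\sum_i\nrm{S_i}\,\E\nrm{e_i}^2$.
This is finite by induction over the tiles, and it is at least $D_H$.
Since $\tilde W-W=\delta-e$, we have $\E\nrm{\tilde W-W}_F^2\le4N\cE^2$.
Minkowski's inequality now gives
\[
\cE\le\sqrt{(1+\varepsilon)D_*}+4\varepsilon\sqrt\kappa+2\cE\sqrt\kappa\,\max_i(\sqrt{D_i}+\varepsilon).
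\]
The coefficient of $\cE$ on the right is $O_\kappa(2^{-R})$, and $\sqrt{D_*}\ge2^{-R}$.
So $\cE^2\le D_*(1+O_\kappa(R^{-4}))$.

\textit{Header and cost.}
The header lists the $N/d$ integers $s/\varepsilon$ in unary.
Its expected length is at most $CN/(d\varepsilon)\le C\varepsilon N$.
By Markov's inequality, its expected length given the $Q_i$ exceeds $NR^{-4}$ with probability $O(2^{-R})$.
We can therefore fix the $Q_i$ so that the header constraint holds, at the cost of a factor $1+O(2^{-R})$ in distortion.

Tile $i$ has the form $V_i=(Q_i^TF_i)Z_i\diag(s)$, with a sign matrix $Z_i$.
Multiplying by $Z_i$ takes one signed addition per stored bit.
The other two factors take at most $(2R+1)d^2\le2^{-R}d^3$ multiply-adds, and the outer rotations take $L(m+n)$.
The base encoder costs $2^{O(R)}$ operations per weight, and factoring $H$ costs $O(N^3)$.
If $H=A\otimes B$, then $\Lambda$ is the Kronecker product of the block triangular factors of $A$ and $B$.
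In that case, the corrections can be computed one column of tiles at a time, in $O(mn(m+n))$ operations overall.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:hessian} together prove \eqref{eq:main}.

\appendix
\section{Limitations}

Our block lengths and running times are polynomial in $2^R$, but the exponents in the proofs are far too large for present-day layers.
We report no experiments.
The high-rate statements need the dimension to grow with the rate, whereas the analysis of WaterKron lets the rate grow first.

The base quantizer is analyzed only for $R\ge3$, and the lower bound is asymptotic in $R$.
The exact optimum at a fixed rate, such as $R=2$, remains open.
The lower bound does not cover nonlinear scalar formats or headers longer than $R^{-4}$ bits per weight.
Finally, if $H$ is not a Kronecker product, the encoder of Theorem~\ref{thm:hessian} needs the full matrix $H$.

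\end{document}
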